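# The optimal linear rate of methods with approximate projections

Claude

*Autonomous unpublished manuscript*

**Abstract** Under two error bounds, smooth equations with a convex constraint can be solved at a local R-linear rate by alternating Levenberg-Marquardt steps with approximate projections. We ask how much faster any method can be that uses the same approximate projector. Let $\gamma$ be the factor by which the projector reduces the distance to the feasible set, and let $\kappa$ be the condition number supplied by the error bounds. Let $\rho_*$ be the best local R-factor per projection that can be guaranteed in all dimensions.

For $\kappa\ge2$ and $1/\kappa\le\gamma<1$ we prove that $1-\rho_*^2$ lies between absolute multiples of $(1-\gamma)/(\gamma\kappa^2)$. The quotient of these quantities tends to $1$ if $\gamma\to0$ and $\gamma\kappa\to\infty$. The lower bound on $\rho_*$ holds for every deterministic or randomized method on almost every member of a family of translated polyhedral cones, whose dimension does not depend on the number of iterations. The upper bound is attained by a Levenberg-Marquardt method with momentum or damping.

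**Keywords** Constrained equation · Approximate projection · Lower bound · Levenberg-Marquardt method · Error bound

## 1 Introduction

We study the problem

$$H(x)=0,\qquad x\in\Omega, \tag{1}$$

for a continuously differentiable map $H:\mathbb R^n\to\mathbb R^m$ and a closed convex set $\Omega\subseteq\mathbb R^n$. We write $O:=H^{-1}(0)$ and $X:=O\cap\Omega$, and we fix $x^*\in X$. Norms are Euclidean, $\mathcal B(x^*,\delta)$ is the closed ball of radius $\delta$ around $x^*$, and $P_\Omega$ is the orthogonal projector onto $\Omega$.

Kanzow, Yamashita, and Fukushima [12] proposed to follow each unconstrained Levenberg-Marquardt step by a projection onto $\Omega$. Behling, Fischer, Herrich, Iusem, and Ye [5] replaced the projection by an *approximate projection*. This is a projection onto a separating hyperplane that multiplies the distance to $\Omega$ by at most some $\gamma<1$. They proved that their method, called LMAP, converges locally R-linearly under an unconstrained and a constrained error bound. These bounds imply the following condition for some $\kappa\ge1$.

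**Condition 1** *For all $w\in\Omega$ in a neighborhood of $x^*$,*
$$\operatorname{dist}[w,X]\le\kappa\operatorname{dist}[w,O].$$

An example in [5] shows that LMAP is in general no faster than linear. It does not tell whether the algorithm or the projector is responsible.

Other work suggests that a better algorithm might gain a great deal. By storing hyperplanes from exact projections, Pang [17] obtained superlinear convergence for regular convex intersection problems. Charisopoulos and Davis [7] obtained it for sharp semismooth functions, given exact values and subgradients. Zheng and Chen [22] accelerate alternating projections between smooth manifolds, and they allow errors that preserve the derivative of the iteration map at its fixed points. Further convergence results concern exact projections under the constrained error bound alone [4], feasible inexact projections [11], linearized constraints [9], and circumcentered approximate reflections [2]. All of these are guarantees for particular algorithms.

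Lower bounds are known for first-order oracles in convex minimization [15]. The closest one is due to Wang [20], who shows that Polyak's step size [18] is minimax optimal among subgradient-span methods under an error bound. There the dimension grows with the number of steps. Such a bound does not limit the asymptotic rate on a fixed problem, and by [7] that rate can indeed be superlinear.

We determine, up to absolute constants, the best asymptotic rate that the hypotheses of [5] permit. Let $\rho_*(\gamma,\kappa)$ be the optimal local R-factor per approximate projection, taken over all methods that know $H$ and access $\Omega$ only through the projector. We prove that

$$\frac1{32}\,\frac{1-\gamma}{\gamma\kappa^2}\;\le\;1-\rho_*(\gamma,\kappa)^2\;\le\;15\,\frac{1-\gamma}{\gamma\kappa^2}
\qquad\text{for }\kappa\ge2,\quad \frac1\kappa\le\gamma<1. \tag{2}$$

For fixed $\gamma$ and $\kappa\to\infty$, the constants improve to $1/2$ and $1$. Both improve to $1$ if $\gamma\to0$ and $\gamma\kappa\to\infty$.

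Thus, for every fixed $\gamma>0$ and large $\kappa$, the worst case requires on the order of $\kappa^2$ projections per correct digit, however long the method runs and however much it stores. For $\gamma=1/2$, no method guarantees asymptotically more than twice the speed of LMAP. For $\gamma$ near $0$ or $1$, LMAP can be improved by an unbounded factor, still with one linear system and one approximate projection per step.

Several ingredients come from elsewhere. Volume arguments for optimization with quantized information appear in [14, 19], and random coverings of the sphere are classical [21]. Our extrapolation has the form used by Nesterov [16], with a second correction as in Kim and Fessler [13]. Momentum without a unique minimizer is analyzed in [3], and the conflict between acceleration and oracle errors in [8].

Section 2 describes the projectors and the new algorithm. Section 3 proves the lower bound, the upper bound, and (2). Section 4 discusses what remains open and compares the algorithm with LMAP.

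## 2 A Levenberg-Marquardt algorithm with momentum or damping

We take the subproblems and the projectors from [5] and change the way they are combined.

### 2.1 Inexact subproblems

For $s\notin O$, let $x(s)$ be the unique solution of

$$\min_{x\in\mathbb R^n}\ \tfrac12\|H(s)+J_H(s)(x-s)\|^2+\tfrac12\|H(s)\|\,\|x-s\|^2-\pi(s)^\top(x-s). \tag{3}$$

Here $J_H$ is the Jacobian of $H$. The residual $\pi(s)$ satisfies $\|\pi(s)\|\le c_\pi\|H(s)\|^{2+\eta}$ with fixed $c_\pi,\eta>0$. For $s\in O$ we put $x(s):=s$.

### 2.2 Approximate projections

The next definition is [5, Definition 1], with the constant made part of the name.

**Definition 1** Let $\gamma\in[0,1)$. A map $\tilde P:\mathbb R^n\to\mathbb R^n$ is a *$\gamma$-projector* for $\Omega$ on a set $B$ if every $x\in B$ satisfies

$$\operatorname{dist}[\tilde P(x),\Omega]\le\gamma\operatorname{dist}[x,\Omega], \tag{4}$$

$$(x-\tilde P(x))^\top(w-\tilde P(x))\le0\quad\text{for all }w\in\Omega. \tag{5}$$

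The standard example is the subgradient projector under Slater's condition, on a compact set $B$ [5, 10]. From (5) we get

$$\|\tilde P(x)-w\|^2+\|x-\tilde P(x)\|^2\le\|x-w\|^2\quad\text{for all }w\in\Omega. \tag{6}$$

From (4) and the triangle inequality we get

$$\operatorname{dist}[\tilde P(x),\Omega]\le b\,\|x-\tilde P(x)\|,\qquad b:=\frac{\gamma}{1-\gamma}. \tag{7}$$

### 2.3 The algorithm

For $\gamma\in(0,1)$ define

$$\mu:=\max\{0,\,1-2\gamma\},\qquad \beta:=\min\{1,\,1/b\}.$$

**Algorithm 1**

- **S1 Initialization.** Take $y^0\in\mathbb R^n$, $q^0:=0$, and $k:=0$.
- **S2 Levenberg-Marquardt step.** Put $s^k:=y^k+\mu q^k$ and $x^k:=s^k+\beta\,(x(s^k)-s^k)$.
- **S3 Approximate projection.** Put $y^{k+1}:=\tilde P(x^k)$.
- **S4 Update.** Put $q^{k+1}:=y^{k+1}-y^k+\mu\,(y^{k+1}-x^k)$, increase $k$ by one, and return to S2.

The algorithm uses momentum if $\gamma<1/2$, and it shortens the Levenberg-Marquardt step if $\gamma>1/2$. For $\gamma=1/2$ it coincides with LMAP. It needs a valid value of $\gamma$ but no knowledge of $\kappa$.

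## 3 Convergence analysis

We first specify the problems and the competing methods. Sections 3.2 and 3.3 are independent of each other, and their results are combined in Sect. 3.4.

### 3.1 Assumptions

The following assumptions, for some $\delta\in(0,1]$, are those of [5].

**Assumption 1** $J_H$ is Lipschitz continuous on $\mathcal B(x^*,\delta)$.

**Assumption 2** For some $\omega>0$, we have $\omega\operatorname{dist}[x,O]\le\|H(x)\|$ on $\mathcal B(x^*,\delta)$ and $\omega\operatorname{dist}[x,X]\le\|H(x)\|$ on $\mathcal B(x^*,\delta)\cap\Omega$.

If $L\ge\omega$ is a Lipschitz constant of $H$ on this ball, Condition 1 holds with $\kappa=L/\omega$.

Let $\mathcal C(\gamma,\kappa)$ be the class of all instances $(H,\Omega,\tilde P,x^*)$, in any dimensions, such that Assumptions 1 and 2 and Condition 1 hold and $\tilde P$ is a $\gamma$-projector on a neighborhood of $x^*$.

**Definition 2** A *method* is given $H$, $\gamma$, $\kappa$, and a starting point $y^0$. For $k=0,1,\dots$ it chooses a point $x^k\in\mathbb R^n$, receives $\tilde P(x^k)$, and outputs a point $y^{k+1}$. These points may be arbitrary functions of the data and of all answers received so far. In a randomized method they also depend measurably on a random seed.

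A method *attains the factor* $\rho$ if every instance in $\mathcal C(\gamma,\kappa)$ has a neighborhood of $x^*$ such that, for each $y^0$ in it, almost surely
$$\limsup_{k\to\infty}\operatorname{dist}[y^k,X]^{1/k}\le\rho.$$
The infimum of all attainable factors is denoted by $\rho_*(\gamma,\kappa)$.

### 3.2 A lower bound for all methods

In this subsection $x=(u,t)\in\mathbb R^d\times\mathbb R$ and $H(u,t):=t$. Given unit vectors $v_1,\dots,v_N\in\mathbb R^d$ and $\psi\in(0,\pi/2)$, define

$$a_j:=(v_j\sin\psi,\,-\cos\psi),\qquad f(x):=\max_j a_j^\top x,\qquad K:=\{x\mid f(x)\le0\}.$$

Fix $\zeta\in(0,1)$. For $x\in K$ put $\tilde P_K(x):=x$. For $x\notin K$, let $j$ be the smallest index with $a_j^\top x=f(x)$, let $i\in\mathbb Z$ satisfy $\zeta^i\le f(x)<\zeta^{i-1}$, and put

$$\tilde P_K(x):=x-\zeta^i a_j. \tag{8}$$

This is the subgradient projector of $f$, with the value $f(x)$ rounded down to a fixed relative precision. Our instances are the translates

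$$\Omega_z:=(z,0)+K,\qquad \tilde P_z(x):=(z,0)+\tilde P_K(x-(z,0)),\qquad z\in\mathbb R^d. \tag{9}$$

The first lemma measures the quality of this projector. The second limits what its answers reveal about $z$, and the third supplies the vectors $v_j$.

**Lemma 1** *Suppose that $v_l^\top v_j\ge-\nu$ for all $l,j$, where $\nu\ge0$. Put $\chi:=1-(1+\nu)\sin^2\psi$. Then $\tilde P_K$ is a $\gamma$-projector for $K$ on $\mathbb R^{d+1}$ whenever*
$$\min\Big\{1-\zeta\chi,\ \sqrt{1-\zeta^2\cos^2\psi}\Big\}\le\gamma<1.$$

*Proof* It suffices to consider $x\notin K$. Write $x_+:=\tilde P_K(x)=x-\ell a_j$, where $\zeta f(x)<\ell\le f(x)$. For $w\in K$ we have $a_j^\top(w-x_+)\le\ell-f(x)\le0$, which proves (5).

The point $x+(0,f(x)/\cos\psi)$ belongs to $K$. Hence $\ell\ge\zeta\cos\psi\operatorname{dist}[x,K]$, and (6) gives
$$\operatorname{dist}[x_+,K]^2\le(1-\zeta^2\cos^2\psi)\operatorname{dist}[x,K]^2.$$

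The other term of the minimum matters only if $\chi>0$. In that case put $\gamma_1:=1-\zeta\chi$. For every $l$ we have $a_l^\top a_j\ge\chi$ and $f(x)\ge a_l^\top x$, so
$$a_l^\top x_+\le a_l^\top x-\zeta\chi f(x)\le\gamma_1a_l^\top x.$$
It follows that
$$a_l^\top\big(x_+-\gamma_1(x-P_K(x))\big)\le\gamma_1a_l^\top P_K(x)\le0.$$
Thus $x_+-\gamma_1(x-P_K(x))\in K$, and $\operatorname{dist}[x_+,K]\le\gamma_1\operatorname{dist}[x,K]$. □

The exponent $i$ in (8) is unbounded, and a method may query arbitrarily close to the boundary of $\Omega_z$. A single query therefore has infinitely many possible answers. We control them by convexity.

**Lemma 2** *Let $M:=4d(N+1)/(1-\sqrt\zeta)^2$, and fix a method and a starting point. For Lebesgue almost every $z\in\mathbb R^d$, the outputs obtained with $\tilde P_z$ almost surely satisfy*
$$\liminf_{k\to\infty}\|y^k-(z,0)\|^{1/k}\ge M^{-1/d}.$$

*Proof* By Fubini's theorem we may fix the seed. We may also restrict $z$ to a cube of volume one. Volume is denoted by $|\cdot|$.

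Fix a query $x$. Give $z$ the label $0$ if $x\in\Omega_z$, and otherwise the label $(i,j)$ that (8) assigns to $x-(z,0)$. The label determines the answer. The points with a given label are described by weak and strict linear inequalities, so they form a convex set. We claim that, if a bounded convex set $D$ is split by labels into cells $D'$, then

$$\sum_{D'}|D'|^{1/2}\le (M|D|)^{1/2}. \tag{10}$$

Let $D_0$ be the part of $D$ with label $0$, and let $D_j$ be the part whose label has second entry $j$. These sets are convex as well. Consider $j\ge1$ with $|D_j|>0$. The affine function $f_j(z):=a_j^\top(x-(z,0))$ is nonnegative on the closure $\overline D_j$, where it attains a maximum $S>0$ at some point $z_0$.

For $s\in(0,1]$, the set $sz_0+(1-s)\overline D_j$ lies in $\overline D_j$, and $f_j\ge sS$ on it. Its volume is $(1-s)^d|D_j|\ge(1-ds)|D_j|$. Consequently,
$$|\{z\in D_j\mid f_j(z)<sS\}|\le ds\,|D_j|.$$

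Let $\zeta^{i_0}\le S<\zeta^{i_0-1}$. Only exponents $i\ge i_0$ occur in $D_j$. On the cell with $i=i_0+l$ and $l\ge1$ we have $f_j<\zeta^{l-1}S$. The cells in $D_j$ therefore contribute at most
$$\Big(1+\sum_{l\ge1}\sqrt{d\zeta^{l-1}}\Big)|D_j|^{1/2}\le\frac{2\sqrt d}{1-\sqrt\zeta}\,|D_j|^{1/2}$$
to the sum in (10). The last bound is trivially valid for $j=0$. Summing over $j=0,\dots,N$ and applying the Cauchy-Schwarz inequality proves (10).

The labels of the first $k$ queries partition the cube into a countable family $\mathcal D_k$. On each member, the output $y^k$ and the next query are constant. By induction and (10), the members are convex and
$$\sum_{D\in\mathcal D_k}|D|^{1/2}\le M^{k/2}.$$

Let $0<\rho<M^{-1/d}$. The set of $z$ with $\|y^k-(z,0)\|\le\rho^k$ has volume at most
$$\sum_{D\in\mathcal D_k}\min\{|D|,(2\rho^k)^d\}\le(2\rho^k)^{d/2}\sum_{D\in\mathcal D_k}|D|^{1/2}\le2^{d/2}(\rho^dM)^{k/2}.$$
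These numbers are summable in $k$. By the Borel-Cantelli lemma, almost every $z$ satisfies $\|y^k-(z,0)\|>\rho^k$ for all large $k$. Now let $\rho$ increase to $M^{-1/d}$ along a sequence. □

**Lemma 3** *Let $0<c_0<c_1<1$. For all sufficiently large $d$ there are unit vectors $v_1,\dots,v_N\in\mathbb R^d$ with $N\le(1-c_1^2)^{-d/2}$ such that*

$$\max_jv_j^\top u\ge c_0\|u\|\quad\text{for all }u\in\mathbb R^d,\qquad v_l^\top v_j\ge-2c_0\quad\text{for all }l,j. \tag{11}$$

*Proof* Decreasing $c_1$ strengthens the claim, so assume $c_1^2\le2c_0^2$. Draw $N:=\lfloor(1-c_1^2)^{-d/2}\rfloor$ independent uniform unit vectors. For a fixed unit vector $u$, the variable $v_1^\top u$ has density proportional to $(1-s^2)^{(d-3)/2}$. Hence $p_d(s):=\Pr(v_1^\top u\ge s)$ satisfies
$$p_d(s)^{1/d}\to\sqrt{1-s^2}\qquad(0<s<1).$$

Put $\varepsilon:=(c_1-c_0)/2$, and take an $\varepsilon$-net of the sphere with at most $(1+2/\varepsilon)^d$ points. If the first property in (11) fails, some net point $u$ has $v_j^\top u<c_0+\varepsilon$ for all $j$. This has probability at most
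$$(1+2/\varepsilon)^d\exp(-Np_d(c_0+\varepsilon)).$$
Since $c_0+\varepsilon<c_1$, the product $Np_d(c_0+\varepsilon)$ grows exponentially, and the probability tends to zero.

The second property is trivial if $2c_0\ge1$. Otherwise it fails with probability at most $N^2p_d(2c_0)$. The $d$-th root of this bound tends to $\sqrt{1-4c_0^2}/(1-c_1^2)$. This limit is less than one because $\sqrt{1-4c_0^2}<1-2c_0^2\le1-c_1^2$. So both properties hold with probability tending to one. □

We can now prove the lower bound.

**Theorem 1** *Let $\gamma\in(0,1)$, $\kappa>1$, and $c\in(0,1)$ satisfy*

$$\gamma(\kappa^2-1)c^2>1-\gamma+\min\Big\{2c,\ \frac{1-\gamma}{\gamma}\Big\}. \tag{12}$$

*Then $d$, $K$, and $\zeta$ can be chosen so that the following assertions hold.*

(i) *Every instance (9) belongs to $\mathcal C(\gamma,\kappa)$ and has the unique solution $x^*=(z,0)$.*

(ii) *For every method, every starting point, and almost every $z$, almost surely*
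$$\liminf_{k\to\infty}\|y^k-x^*\|^{1/k}\ge\sqrt{1-c^2}.$$

*In particular, $\rho_*(\gamma,\kappa)\ge\sqrt{1-c^2}$.*

*Proof* Choose $0<c_0<c_1<c$ such that (12) still holds with $c_0$ in place of $c$. Define $\psi$ by $\cot\psi=c_0\sqrt{\kappa^2-1}$. Adding $\gamma$ to both sides of (12), written for $c_0$, gives
$$\gamma/\sin^2\psi>\min\{1+2c_0,\ 1/\gamma\}.$$
Thus $(1+2c_0)\sin^2\psi<\gamma$ or $\sin\psi<\gamma$. In either case, the inequality in Lemma 1 holds with $\nu=2c_0$ once $\zeta$ is close enough to $1$. Fix such a $\zeta$, which does not depend on $d$.

Take the vectors of Lemma 3. Then $\limsup_{d\to\infty}M^{1/d}\le(1-c_1^2)^{-1/2}$, so we can fix $d$ with $M^{-1/d}\ge\sqrt{1-c^2}$.

If $(u,t)\in K$, then (11) gives $t\cos\psi\ge c_0\|u\|\sin\psi$. Hence $\|u\|\le\sqrt{\kappa^2-1}\,t$ and $\|(u,t)\|\le\kappa t$. After translation, this shows that $X=\{(z,0)\}$ and that Condition 1 holds. It also gives Assumption 2 with $\omega=1/\kappa$. Assumption 1 is trivial, and $\tilde P_z$ is a $\gamma$-projector by Lemma 1. This proves (i), and (ii) follows from Lemma 2.

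Finally, for a given method, almost every $z$ satisfies (ii) for all rational starting points simultaneously. Every neighborhood of $(z,0)$ contains such a starting point. So the method attains no factor below $\sqrt{1-c^2}$. □

The proof allows the method to know $K$ and $\zeta$. Only the translation is hidden.

### 3.3 Local analysis of Algorithm 1

Fix an instance in $\mathcal C(\gamma,\kappa)$ with $\gamma\in(0,1)$. Let $P$ be the orthogonal projector onto $\ker J_H(x^*)$, and let $Q:=I-P$. We abbreviate $\operatorname{dist}[y,W]$ by $d_W(y)$ and put

$$\theta:=\frac{1+\mu^2}{2}\cdot\frac{1-\gamma}{\gamma\,(\kappa+3/\gamma)^2}\in(0,1). \tag{13}$$

We use one result from the literature. By [5, Lemma 2], Assumptions 1 and 2 imply that, as $s\to x^*$,

$$d_O(x(s))=\mathcal O\big(d_O(s)^2\big),\qquad\|x(s)-s\|=(1+o(1))\,d_O(s). \tag{14}$$

The next lemma reflects the manifold structure of $O$ established in [6]. We include a direct proof.

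**Lemma 4** *As $s\to x^*$ and $\bar x\to x^*$ with $\bar x\in O$,*

$$d_O(s)=\|Q(s-\bar x)\|+o(\|s-\bar x\|), \tag{15}$$

$$x(s)=s-Q(s-\bar x)+o(\|s-\bar x\|). \tag{16}$$

*Proof* Put $J:=J_H(x^*)$ and $\Delta:=\|s-\bar x\|$. By continuity of $J_H$,
$$H(x')-H(\bar x)=J(x'-\bar x)+o(\|x'-\bar x\|)\qquad\text{as }x',\bar x\to x^*.$$

First let $x'$ be a point of $O$ nearest to $s$. Then $\|x'-\bar x\|\le2\Delta$ and $J(x'-\bar x)=o(\Delta)$. Since $J$ is injective on the range of $Q$, we get $Q(x'-\bar x)=o(\Delta)$. Hence
$$d_O(s)\ge\|Q(s-x')\|=\|Q(s-\bar x)\|+o(\Delta).$$

Next let $x':=\bar x+P(s-\bar x)$. Then $H(x')=o(\Delta)$, so $d_O(x')=o(\Delta)$ by Assumption 2. As $s-x'=Q(s-\bar x)$, this gives the reverse inequality in (15).

Now apply (15) to $x(s)$ and use (14). This yields $Q(x(s)-\bar x)=o(\Delta)$, that is,
$$Q(x(s)-s)=-Q(s-\bar x)+o(\Delta).$$
Moreover, $\|x(s)-s\|=\|Q(s-\bar x)\|+o(\Delta)$ by (14) and (15). Pythagoras' theorem gives $P(x(s)-s)=o(\Delta)$, and (16) follows. □

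By (15) with $s\in O$, there is $\delta_0>0$ such that

$$\|x'-x''\|\le2\|P(x'-x'')\|\quad\text{for all }x',x''\in O\cap\mathcal B(x^*,\delta_0). \tag{17}$$

Applying Condition 1 to $P_\Omega(y)$ shows that, for $y$ near $x^*$,

$$d_X(y)\le\kappa\,d_O(y)+(\kappa+1)\,d_\Omega(y). \tag{18}$$

We now define a merit function $\Phi$. If $\gamma\ge1/2$, let
$$\Phi(y,q):=d_X(y)^2+d_\Omega(y)^2.$$
If $\gamma<1/2$, put
$$\tau:=2\gamma=1-\mu,\qquad\sigma:=1+\mu^2,\qquad A:=\frac{\kappa+3/\gamma}{\sqrt{1-\gamma}},\qquad\lambda:=\frac1{\gamma A}\in(0,1),$$
and let
$$\begin{aligned}
E(y)&:=d_O(y)^2+d_\Omega(y)^2/b,\\
Z(y,q)&:=\min\big\{\|P(y-\bar x)+\tfrac\mu\tau Pq\|\ \big|\ \bar x\in X\cap\mathcal B(x^*,\delta_0)\big\},\\
\Phi(y,q)&:=\frac{\tau^2}{\sigma}Z(y,q)^2+(1+\lambda\mu)E(y)+\frac{\lambda}{1+\mu}\|Pq\|^2.
\end{aligned}$$

In this second case, for $y$ near $x^*$,

$$d_X(y)\le\frac{\kappa+1}{\sqrt{1-\gamma}}\sqrt{E(y)},\qquad Z(y,q)\le d_X(y)+\frac{\|Pq\|}{\tau}. \tag{19}$$

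The first inequality follows from (18), the Cauchy-Schwarz inequality, and $1+b=1/(1-\gamma)$. The second follows by taking $\bar x$ nearest to $y$.

Since $d_O,d_\Omega\le d_X$, in both cases there is $C_1>0$ such that, for $y$ near $x^*$ and all $q$,

$$d_X(y)+\mu\|Pq\|\le C_1\sqrt{\Phi(y,q)},\qquad\sqrt{\Phi(y,0)}\le C_1d_X(y). \tag{20}$$

The following one-step estimate carries the analysis.

**Lemma 5** *Fix $C_0>0$. Suppose that $\Phi(y,q)\le R^2$ and $\|q\|\le C_0R$, and let one iteration of Algorithm 1 map $(y,q)$ to $(y_+,q_+)$. Then, uniformly as $y\to x^*$ and $R\downarrow0$,*

$$\max\{\|y_+-y\|,\|q_+\|\}\le3C_1R+o(R), \tag{21}$$

$$\Phi(y_+,q_+)\le(1-\theta)\,\Phi(y,q)+o(R^2). \tag{22}$$

*Proof* Let $x$ be the point computed in S2, and put $g:=x-y_+$. Recall that $\beta=1$ whenever $\mu>0$. For any $\bar x\in X$ with $\|y-\bar x\|=\mathcal O(R)$, (16) therefore gives

$$x-\bar x=(I-\beta Q)(y-\bar x)+\mu Pq+o(R). \tag{23}$$

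Take $\bar x\in X$ nearest to $y$. Then $\|x-\bar x\|\le C_1R+o(R)$ by (20). By (6), the same bound holds for $\|y_+-\bar x\|$ and for $\|g\|$. Since $\|y-\bar x\|\le C_1R$ and $q_+=y_+-y-\mu g$, this proves (21). We prove (22) separately in the two cases.

(a) Let $\gamma\ge1/2$, so that $\mu=0$ and $\gamma=1/(1+\beta)$. Keep the same $\bar x$, and write $t:=d_O(y)$, $e:=d_\Omega(y)$, and $e_+:=d_\Omega(y_+)$. From (23), (15), and (4),
$$\|x-\bar x\|^2=d_X(y)^2-\beta(2-\beta)t^2+o(R^2),\qquad e_+\le\gamma e+(1-\gamma)t+o(R).$$
By (7), $\|g\|\ge\beta e_+$. Using (6) and the convexity of the square, we obtain
$$\begin{aligned}
\Phi(y_+,q_+)&\le\|x-\bar x\|^2+(1-\beta^2)e_+^2\\
&\le d_X(y)^2-\beta(2-\beta)t^2+(1-\beta)(e^2+\beta t^2)+o(R^2)\\
&=\Phi(y,q)-\beta(t^2+e^2)+o(R^2).
\end{aligned}$$
By (18), $\Phi(y,q)\le2(\kappa+1)^2(t^2+e^2)$. Since $\theta\le\beta/(2(\kappa+1)^2)$, (22) follows.

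(b) Let $\gamma<1/2$, and now let $\bar x$ attain the minimum defining $Z(y,q)$. Then $\|P(y-\bar x)\|=\mathcal O(R)$. Applying (17) to $\bar x$ and a point of $X$ nearest to $y$ gives $\|y-\bar x\|=\mathcal O(R)$. So (23) applies.

Translate the coordinates so that $\bar x=0$, and put
$$u:=Py,\quad t:=Qy,\quad t_+:=Qy_+,\quad p:=\mu Pq,\quad h:=Pg,\quad r:=y-P_\Omega(y).$$
All these vectors are $\mathcal O(R)$. Up to errors $o(R)$, (23) gives $x=u+p$, and hence

$$g=h-t_+,\qquad y_+=u+p-h+t_+,\qquad Pq_+=p-(1+\mu)h. \tag{24}$$

Since $\tau+\mu=1$, it follows, to the same accuracy, that

$$\tau Py_++\mu Pq_+=\tau u+p-\sigma h. \tag{25}$$

Write $E,Z,\Phi$ for the values at $(y,q)$, and $E_+,Z_+,\Phi_+$ for those at $(y_+,q_+)$. Put $F:=\|t_+\|^2+b\|g\|^2$. By (15) and (7),
$$E=\|t\|^2+\|r\|^2/b+o(R^2),\qquad E_+\le F+o(R^2).$$

Let $\xi\in[0,1]$. Both $0$ and $y-r$ belong to $\Omega$, so we may use $w:=\xi(y-r)$ in (5). With (24), this gives
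$$0\le h^\top\big((1-\xi)u+p\big)-\|g\|^2+\xi\,(t_+^\top t+g^\top r)+o(R^2).$$
Young's inequality yields
$$2(t_+^\top t+g^\top r)\le F+E+o(R^2).$$
Furthermore, $\|h\|^2=\|g\|^2-\|t_+\|^2+o(R^2)$ and $\tau=(1+\mu)b$. Therefore
$$(1+\mu)\|h\|^2-2\|g\|^2=-(1+\mu)F+o(R^2).$$
Combining the last three displays with $E_+\le F+o(R^2)$, we arrive at

$$(1+\mu)\|h\|^2-2h^\top\big((1-\xi)u+p\big)\le\xi E-(1+\mu-\xi)E_++o(R^2). \tag{26}$$

We use (26) twice. We have $\tau Z=\|\tau u+p\|$, and $\tau Z_+\le\|\tau u+p-\sigma h\|+o(R)$ by (25). Since $\sigma\le1+\mu$, the choice $\xi=\mu$ gives

$$\frac{\tau^2}{\sigma}(Z_+^2-Z^2)\le\mu E-E_++o(R^2). \tag{27}$$

The choice $\xi=1$ and the last formula in (24) give

$$\frac{\|Pq_+\|^2-\mu^2\|Pq\|^2}{1+\mu}\le E-\mu E_++o(R^2). \tag{28}$$

Adding $\lambda$ times (28) to (27) yields

$$\Phi_+\le\Phi-\tau\big((1-\lambda)E+\lambda\|Pq\|^2\big)+o(R^2). \tag{29}$$

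It remains to compare this decrease with $\Phi$. From $\sigma(1+\lambda\mu)\le4$, $\sigma\lambda\le1+\mu$, and (19),
$$\begin{aligned}
\frac{\sqrt{\sigma\Phi}}{\tau}&\le Z+\frac{2\sqrt E+\|Pq\|}{\tau}\\
&\le\Big(\frac{\kappa+1}{\sqrt{1-\gamma}}+\frac1\gamma\Big)\sqrt E+\frac{\|Pq\|}{\gamma}\\
&\le A\big((1-\lambda)\sqrt E+\lambda\|Pq\|\big).
\end{aligned}$$
Square this inequality, use the convexity of the square, and note that $\theta=\sigma/(\tau A^2)$. The result is
$$\theta\Phi\le\tau\big((1-\lambda)E+\lambda\|Pq\|^2\big).$$
Together with (29), this proves (22). □

**Theorem 2** *Consider an instance in $\mathcal C(\gamma,\kappa)$ with $\gamma\in(0,1)$. Let $\theta$ be given by (13), and let $\sqrt{1-\theta}<\rho<1$. Then there are $\epsilon,C>0$ such that, for every $y^0\in\mathcal B(x^*,\epsilon)$, the iterates of Algorithm 1 converge to some $\hat x\in X$ and*
$$\|y^k-\hat x\|\le C\rho^k\operatorname{dist}[y^0,X]\qquad\text{for all }k.$$
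*In particular, $\rho_*(\gamma,\kappa)\le\sqrt{1-\theta}$.*

*Proof* If $y^0\in X$, the iterates are constant, so assume $y^0\notin X$. Apply Lemma 5 with $C_0:=4C_1/\rho$. Choose $\delta_1>0$ such that, for $\|y-x^*\|\le\delta_1$ and $R\le\delta_1$, the bounds (20) hold and the right sides of (21) and (22) are at most $4C_1R$ and $\rho^2R^2$, respectively. Then choose $\epsilon$ with
$$C_1\epsilon\le\delta_1,\qquad\Big(1+\frac{4C_1^2}{1-\rho}\Big)\epsilon\le\delta_1.$$

Put $R_k:=C_1\rho^kd_X(y^0)$. We claim that, for all $k$,
$$\Phi(y^k,q^k)\le R_k^2,\qquad\|q^k\|\le C_0R_k,\qquad\|y^k-x^*\|\le\epsilon+4C_1\sum_{l<k}R_l\le\delta_1.$$
For $k=0$ this follows from (20). If it holds for $k$, Lemma 5 gives
$$\Phi(y^{k+1},q^{k+1})\le R_{k+1}^2,\qquad\max\{\|y^{k+1}-y^k\|,\|q^{k+1}\|\}\le4C_1R_k=C_0R_{k+1}.$$
This completes the induction.

The steps are thus summable, and the limit $\hat x$ satisfies $\|y^k-\hat x\|\le4C_1R_k/(1-\rho)$. Finally, $d_X(y^k)\le C_1R_k\to0$, so $\hat x\in X$. □

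### 3.4 The optimal rate

**Theorem 3** *For $\gamma\in(0,1)$ and $\kappa>1$, let*
$$\Lambda(\gamma,\kappa):=\frac{\gamma\kappa^2}{1-\gamma}\big(1-\rho_*(\gamma,\kappa)^2\big).$$

(i) *If $\kappa\ge2$ and $\gamma\ge1/\kappa$, then $1/32\le\Lambda\le15$.*

(ii) *For fixed $\gamma$,*
$$\frac{1+\mu^2}{2}\le\liminf_{\kappa\to\infty}\Lambda\le\limsup_{\kappa\to\infty}\Lambda\le1.$$

(iii) *If $\gamma\to0$ and $\gamma\kappa\to\infty$, then $\Lambda\to1$.*

*Proof* Put $\bar c:=\sqrt{(1-\gamma)/(\gamma(\kappa^2-1))}$. Inequality (12) holds if
$$c>\bar c\sqrt{1+1/\gamma}\qquad\text{or}\qquad c>\bar c+\frac{2}{\gamma(\kappa^2-1)}.$$
By Theorem 1, $\sqrt{1-\rho_*^2}$ is at most the smaller of these two thresholds. This is trivial if that threshold is at least one. Together with Theorem 2, we obtain
$$\frac{1+\mu^2}{2}\Big(1+\frac3{\gamma\kappa}\Big)^{-2}\le\Lambda\le\frac{\kappa^2}{\kappa^2-1}\min\bigg\{1+\frac1\gamma,\ \Big(1+\frac{2}{\sqrt{\gamma(1-\gamma)(\kappa^2-1)}}\Big)^2\bigg\}.$$
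This proves (ii), (iii), and the first inequality in (i).

For the second inequality in (i), note that $\kappa^2/(\kappa^2-1)\le4/3$. If $\gamma\ge1/2$, the minimum is at most $3$. If $1/\kappa\le\gamma\le1/2$, then $\gamma(1-\gamma)(\kappa^2-1)\ge3\kappa/8\ge3/4$, so the minimum is at most $(1+4/\sqrt3)^2<11$. □

## 4 Final remarks

Under the hypotheses of [5] and in the range of (2), the worst-case rate is set by the projector. Storing hyperplanes, solving constrained subproblems built from them, or using higher derivatives of $H$ can improve the guarantee of Algorithm 1 for $1-\rho^2$ by at most an absolute factor.

### 4.1 Sharpness of results

The dimension in Theorem 1 depends on $\gamma$, $\kappa$, and $c$, and the cone is described by exponentially many inequalities in that dimension. To exclude superlinear convergence, the plane suffices.

**Example 1** Let $\gamma\kappa>1$, and take $d=1$, $v_1=1$, $v_2=-1$, and $\sin\psi=1/\kappa$. For $\zeta$ close to $1$, Lemma 1 shows that the instances (9) belong to $\mathcal C(\gamma,\kappa)$. By Lemma 2, for every method and starting point, the R-factor is at least $(1-\sqrt\zeta)^2/12$ for almost every $z$.

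The rounding in (8) is essential. Without it, $d$ answers with linearly independent vectors $v_j$ would determine $z$. However, the proof of Theorem 1 permits $\zeta$ to be arbitrarily close to $1$. Any fixed relative precision in the constraint value, however fine, therefore gives the same lower bound in a sufficiently large dimension.

Theorem 1 is also essentially exact for its own instances. Suppose a query $(u,0)$ with $u\ne z$ has the label $(i,j)$, and put $u_+:=u-\zeta^iv_j/\sin\psi$. This is the relaxation step of [1, 18] with a rounded residual. Its length lies between $\zeta v_j^\top(u-z)$ and $v_j^\top(u-z)$, so (11) gives
$$\|u_+-z\|^2\le(1-\zeta c_0^2)\|u-z\|^2.$$
Since $\zeta c_0^2$ can be taken arbitrarily close to $c^2$, this classical iteration comes arbitrarily close to the best R-factor of any method on these instances.

Two questions remain open. First, for fixed $\gamma$, Theorem 3(ii) leaves a gap of at most a factor of two. Second, we do not determine $\rho_*$ for $\gamma<1/\kappa$. In that range the projector is also a $(1/\kappa)$-projector, so Theorem 3(i) gives $1-\rho_*^2\ge1/(64\kappa)$ for $\kappa\ge2$. Theorem 1 does not match this bound when $\gamma\kappa\to0$.

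### 4.2 A comparison with LMAP

The last example shows that the gain over LMAP is real and does not come only from a better analysis.

**Example 2** Let $H(u,t):=t$ and $\Omega:=\{(u,t)\in\mathbb R^2\mid t\ge|u|\tan\phi\}$, where $\sin\phi=1/\kappa$ and $\kappa>1$. For $\gamma\in(0,1)$, define $\psi\in(0,\phi)$ by $\tan\psi=(1-\gamma)\tan\phi$. The half-plane $t\ge u\tan\psi$ contains $\Omega$.

For $u>0$, the projection of $(u,0)$ onto this half-plane has distance
$$u\cos\psi\,\sin(\phi-\psi)=\gamma\cos^2\psi\,\operatorname{dist}[(u,0),\Omega]$$
from $\Omega$. Since $\cos^2\psi<1$, this projection satisfies (4) and (5) on an open cone around the positive $u$-axis. Use it on that cone and use $P_\Omega$ elsewhere. The resulting instance belongs to $\mathcal C(\gamma,\kappa)$.

Start LMAP, with $\pi=0$, at $(u,u\tan\psi)$ for a small $u>0$. The Levenberg-Marquardt step gives $(u,\mathcal O(u^2))$. The next iterate lies on the starting ray again, with $u_+=u\cos^2\psi+\mathcal O(u^2)$. Hence the R-factor is
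$$\rho_{\rm LMAP}=\cos^2\psi=\Big(1+\frac{(1-\gamma)^2}{\kappa^2-1}\Big)^{-1}.$$
Comparing with (13), we find
$$\lim_{\kappa\to\infty}\frac{\theta}{1-\rho_{\rm LMAP}^2}=\frac{1+\mu^2}{4\gamma(1-\gamma)}.$$
This quotient equals one at $\gamma=1/2$, where the two algorithms coincide. It exceeds one for every other $\gamma$ and is unbounded at both ends of $(0,1)$.
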